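# The free energy of the quartic SYK model with non-zero mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Majorana SYK model whose four-fermion couplings are Gaussian with variance $6/N^3$ and mean $m$. An explicit constant is removed from the energy. For $m\ge0$ with $m/2N\to\kappa<\infty$ we find the free energy at every fixed temperature. It is given by a polaron (Pekar) variational problem coupled to a Schwinger–Dyson functional. The zero-mean free energy survives exactly when $-1/(N\log^2N)\ll m\ll N$. The ground state energy per fermion leaves its SYK value like $\kappa^{1/3}$ and decays like $\kappa^{-1/3}$. When $m$ lies between two sufficiently large powers of $N$, the free energy at temperatures of order $1/N$ is that of the Sherrington–Kirkpatrick spin glass.

## 1. Introduction

Let $N=2n$, take Majorana fermions with $\{\psi_i,\psi_j\}=\delta_{ij}$, and set
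$$H=-\sum_{i<j<k<l}J_{ijkl}\,\psi_i\psi_j\psi_k\psi_l+\frac{mN(N-1)}{16}.\tag{1}$$
The $J_{ijkl}$ are independent Gaussians with mean $m=m_N$ and variance $6/N^3$. We are interested in the large $N$ behaviour of the lowest eigenvalue $E_{\min}$ and of the pressure
$$P_N(H)=\frac1N\log\big(2^{-n}\operatorname{Tr}e^{-\beta H}\big).$$
Let $H_0$ be the zero-mean Hamiltonian. Expanding the square shows that
$$H=H_0+\frac m2X^2,\qquad X=i\sum_{i<j}\psi_i\psi_j .\tag{2}$$

The effect of a mean on a symmetric random matrix was found by Edwards and Jones [1]. Katsevich and Meshcheriakov [2] treated antisymmetric matrices, motivated by the quadratic SYK model with non-zero mean. There the mean splits eigenvalues off the semicircle, and the model remains free.

For the interacting model (1), the two extreme cases are understood. At $m=0$, He [3] proved that $P_N$ tends to the Schwinger–Dyson pressure at every temperature, following the high-temperature result [4]. The model without disorder was introduced in [5] and solved through the identity (2) in [6]; see also [7]. A complex version with both mean and disorder was studied by exact diagonalization in [8], which asks whether SYK physics survives a mean. Here we determine the thermodynamics of (1) when mean and disorder compete.

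Let $\nu(d\lambda)=d\lambda/\pi(1+\lambda^2)$, and let $\omega$ run over the positive odd multiples of $\pi/\beta$. For a function $G$ on $[0,\beta]$ put
$$I(G)=\sum_{\omega}\varphi\Big(\omega\int_0^\beta G(\tau)\sin\omega\tau\,d\tau\Big),\qquad \varphi(y)=y-1-\log y,$$
with $\varphi(y)=\infty$ for $y\le0$. For a probability measure $\mu$ on $\mathbb R$ define
$$p(\mu)=\inf_G\Big\{\int I(G_\lambda)\,\nu(d\lambda)+\frac\beta8\int_0^\beta\!\!\iint\widehat G(\tau,x-y)^4\,\mu(dx)\mu(dy)\,d\tau\Big\}.\tag{3}$$
Here $\widehat G(\tau,x)=\int G_\lambda(\tau)\cos(\lambda x)\,\nu(d\lambda)$. The infimum is over measurable $G$ with $0\le G\le\frac12$ and $G_\lambda(\tau)=G_{-\lambda}(\tau)=G_\lambda(\beta-\tau)$. The zero-mean pressure is $P_0(\beta)=p(\delta_0)$. Finally, let
$$P(\beta,\kappa)=\sup\Big\{p(f^2dx)-\beta\kappa\int f'^2\,dx\ :\ f\in H^1(\mathbb R)\text{ real},\ \int f^2dx=1\Big\}.\tag{4}$$

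**Theorem 1.** *Fix $\beta>0$. In probability,*
$$P_N(H)\to\begin{cases}P(\beta,\kappa),& m\ge0,\quad \dfrac m{2N}\to\kappa\in[0,\infty);\\[2mm] P_0(\beta)+\beta a,& m\le0,\quad \dfrac{|m|N\log^2N}{8\pi^2}\to a\in[0,\infty).\end{cases}$$

**Corollary 2.** *(a) For fixed $\beta>0$, $P_N(H)\to P_0(\beta)$ in probability if and only if $\max(m,0)=o(N)$ and $\max(-m,0)=o(1/(N\log^2N))$.*

*(b) If $m\ge0$ and $m/2N\to\kappa<\infty$, then $E_{\min}/N\to-e(\kappa)$ in probability, where $e(\kappa)=\lim_{\beta\to\infty}P(\beta,\kappa)/\beta$. Up to absolute constants,*
$$e(0)-e(\kappa)\asymp\kappa^{1/3}\quad(\kappa\le1),\qquad e(\kappa)\asymp\kappa^{-1/3}\quad(\kappa\ge1).$$

Thus a positive mean must reach the order of $N^{5/2}$ standard deviations before the pressure changes. A much larger mean produces a spin glass.

Let $H_{SK}(\sigma)=n^{-1/2}\sum_{k<l}\gamma_{kl}\sigma_k\sigma_l$, with $\sigma\in\{\pm1\}^n$ and independent standard Gaussians $\gamma_{kl}$. The limit $P_{SK}(b)=\lim n^{-1}\log\sum_\sigma e^{-bH_{SK}(\sigma)}$ is given by the Parisi formula [9]. Put $e_{SK}=\lim_{b\to\infty}P_{SK}(b)/b\approx0.763$.

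**Theorem 3.** *There is an absolute constant $C_0$ such that, if $N^{C_0}\le m\le N^{C_1}$ for some fixed $C_1$, then for every fixed $b>0$, in probability,*
$$\frac1n\log\operatorname{Tr}\exp\Big(-\frac{4bN}{\sqrt3}H\Big)\to P_{SK}(b),\qquad E_{\min}\to-\frac{\sqrt3}8\,e_{SK}.$$

The proof gives no value of $C_0$, so it does not locate the onset of the glass regime.

The first case of Theorem 1 is proved in four steps:

1. Regard $X$ as the momentum of one quantum particle with position $x$. The mean becomes its kinetic energy, and the fermions see $H(x)=e^{ixX}H_0e^{-ixX}$.
2. Show that the particle can be placed in a fixed state $f$. The fermions then see the average of $H(x)$ against $f^2dx$.
3. Derive Schwinger–Dyson equations for this averaged Hamiltonian.
4. Show that its pressure is that of the particle–hole symmetric solution.

The first two steps follow the pattern of the strong-coupling polaron [10, 11]. The averaged model suppresses non-resonant couplings and resembles the model of [12]. Step 3 adapts He's auxiliary fermions [3]. Step 4 needs a separate argument, because related two-flavour models are predicted to break such a symmetry [13].

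## 2. The technique

This section collects the general estimates. Constants $C,c$ do not depend on $N$, and "w.h.p." means with probability tending to one.

The constant antisymmetric matrix $\operatorname{sgn}(j-i)$ has eigenvalues $\pm i\lambda_k$, where
$$\lambda_k=\cot\frac{\pi(2k-1)}{2N},\qquad k=1,\dots,n$$
(see [2, Appendix A]). The empirical law of the $\pm\lambda_k$ tends to $\nu$. An orthogonal change of the Majorana basis preserves the law of $H_0$ and gives
$$X=\sum_k\lambda_k\big(c_k^\dagger c_k-\tfrac12\big),\qquad \|X\|\sim\frac{N\log N}{2\pi}.$$

Put $c_{-k}=c_k^\dagger$ and $\lambda_{-k}=-\lambda_k$. For $S\subset\{\pm1,\dots,\pm n\}$, let $c_S$ be the antisymmetrized product of the $c_a$ with $a\in S$, and let $\lambda_S=\sum_{a\in S}\lambda_a$. Then
$$H_0=\sum_{|S|=4}g_Sc_S,\qquad [X,c_S]=-\lambda_Sc_S,\qquad \mathbb E|g_S|^2=6/N^3 .$$
The $g_S$ are centered Gaussians. They are independent, except that Hermiticity relates $g_S$ and $g_{-S}$, and they are circular unless $S=-S$. We define the *filtered model*
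$$H_\mu=\int H(x)\,\mu(dx)=\sum_S\hat\mu(\lambda_S)\,g_Sc_S,\qquad \hat\mu(\lambda)=\int e^{-i\lambda x}\mu(dx).$$

**Norms.** For Hermitian $D\times D$ matrices $h_i$ and independent standard Gaussians $\gamma_i$, one has [14]
$$\mathbb P\Big(\Big\|\sum\gamma_ih_i\Big\|\ge t\Big)\le2D\exp\Big(-\frac{t^2}{2\sum\|h_i\|^2}\Big).\tag{5}$$
Hence, for deterministic $b_S$ with $b_{-S}=\bar b_S$, with probability at least $1-e^{-N}$,
$$\Big\|\sum_Sb_Sg_Sc_S\Big\|\le\frac CN\Big(\sum_S|b_S|^2\Big)^{1/2}.\tag{6}$$
In particular, deleting $o(N^4)$ prescribed terms changes $H_0$ or $H_\mu$ by $o(N)$ in norm.

For every $\varepsilon>0$ there is $\delta>0$ such that w.h.p.
$$\|H(x)-H(y)\|\le\varepsilon N\quad\text{whenever }|x-y|\le\delta.\tag{7}$$
Indeed, the norm depends only on $x-y$. Apply (6) on a grid of spacing $N^{-3}$, using tightness of the empirical law of the $\lambda_k$. Between grid points use the Lipschitz constant $2\|X\|\|H_0\|$.

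**Commutators.** For fixed $x$ and $y$,
$$\mathbb E\,\|[H(x),H(y)]\|\le CN^{3/2}.\tag{8}$$
To see this, write $H(x)=\sum\gamma_ih_i(x)$, where each $h_i(x)$ is even, involves at most four modes, and has norm $O(N^{-3/2})$. Only $O(N^7)$ of the matrices $M_{ij}=[h_i(x),h_j(y)]$ are non-zero, and $\sum_i\|M_{ii}\|\le CN$. Gaussian decoupling and two applications of (5) give
$$\mathbb E\Big\|\sum(\gamma_i\gamma_j-\delta_{ij})M_{ij}\Big\|\le CN\Big(\sum\|M_{ij}\|^2\Big)^{1/2}\le CN^{3/2}.$$

**Concentration.** For real coefficients, anticommutation gives
$$\Big\|\sum a_{ijkl}\psi_i\psi_j\psi_k\psi_l\Big\|\le\sum_{i<j<k}\Big\|\sum_la_{ijkl}\psi_l\Big\|\le N^{3/2}|a|_2 .$$
So, for bounded $b_S$, the logarithm of the partition function $Z$ of $\sum b_Sg_Sc_S$ is an $O(1)$-Lipschitz function of standard Gaussians. Therefore $\log Z-\log\mathbb EZ$ is bounded in probability, as in [3, 15].

**Entropy.** Write $\mathcal S$ for the von Neumann entropy. We use the Gibbs principle $\log\operatorname{Tr}e^{-K}=\max_\varrho[\mathcal S(\varrho)-\operatorname{Tr}\varrho K]$. If $\sum M_l^\dagger M_l=1$, $t_l=\operatorname{Tr}M_l\varrho M_l^\dagger$ and $\varrho_l=M_l\varrho M_l^\dagger/t_l$, then
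$$\mathcal S(\varrho)\le\sum_lt_l\,\mathcal S(\varrho_l)-\sum_lt_l\log t_l.\tag{9}$$
This holds because $v\mapsto\bigoplus_lM_lv$ is an isometry, and deleting off-diagonal blocks cannot decrease entropy.

## 3. Free energy of the filtered model with zero mean

We now compute the pressure of $H_\mu$. The problem with positive mean will be reduced to this one.

Put $w=|\hat\mu|^2$. The interaction in (3) can be written as
$$\iint\widehat G(\tau,x-y)^4\mu(dx)\mu(dy)=\int w(\lambda_1+\dots+\lambda_4)\prod_{i=1}^4G_{\lambda_i}(\tau)\,\nu(d\lambda_i).\tag{10}$$
So $p$ is monotone in the kernel $w(\lambda_1+\dots+\lambda_4)$, and Lipschitz in it for the norm of $L^1(\nu^{\otimes4})$.

Divide $(0,\infty)$ into intervals labelled $\alpha=1,\dots,r$, and label their reflections $-\alpha$. We call the labels *species*. Let $\nu_\alpha$ be the mass of interval $\alpha$, and replace every $\lambda$ in it by one value $\ell_\alpha=-\ell_{-\alpha}$. For a suitable partition, (6) and (10) show that this changes $P_N(H_\mu)$ and $p(\mu)$ arbitrarily little. By convexity of $I$, the infimum in (3) can then be restricted to $G$ that depend on $\lambda$ only through its species. We also delete the $O(N^3)$ terms whose $S$ contains a pair $\{a,-a\}$. It suffices to treat this model.

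### The Schwinger–Dyson equations

A *profile* is a function $W(\alpha_1,\dots,\alpha_4)\ge0$ that is symmetric and invariant under a simultaneous change of all signs. Define
$$H^W=\sum_S\sqrt{W(S)}\,g_Sc_S,\qquad \xi_W(G)=\sum_{\alpha_1,\dots,\alpha_4}W(\alpha_1,\dots,\alpha_4)\prod_i\nu_{\alpha_i}G_{\alpha_i}.$$
A *solution for $W$* is a family of Lipschitz functions on $[0,\beta]$ of the form
$$G_\alpha(\tau)=\int\frac{e^{-\tau E}}{1+e^{-\beta E}}\,\rho_\alpha(dE)=G_{-\alpha}(\beta-\tau),\tag{11}$$
where the $\rho_\alpha$ are probability measures with finite first moment, such that
$$\frac1{\widetilde G_\alpha(\omega)}=-i\omega-\widetilde\Sigma_\alpha(\omega),\qquad \Sigma_\alpha(\tau)=\frac1{4\nu_\alpha}\frac{\partial\xi_W}{\partial G_{-\alpha}}(G(\tau)).\tag{12}$$
Here $\widetilde G(\omega)=\int_0^\beta e^{i\omega\tau}G(\tau)\,d\tau$, so that $\widetilde G_\alpha(\omega)=\int\rho_\alpha(dE)/(E-i\omega)$.

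**Lemma 4.** *Fix profiles $W_1,\dots,W_d$. For $z\in[0,\infty)^d$ put $W_z=\sum z_iW_i$ and*
$$\Phi_N(z)=N^{-1}\log\mathbb E\,2^{-n}\operatorname{Tr}e^{-\beta H^{W_z}}.$$
*The $\Phi_N$ are uniformly Lipschitz. Every subsequential limit $\Phi$ is locally semiconvex on $(0,\infty)^d$. At each point $z$ of this set where $\Phi$ is differentiable, there is a solution $G$ for $W_z$ with*
$$\partial_i\Phi(z)=\frac\beta8\int_0^\beta\xi_{W_i}(G(\tau))\,d\tau\quad\text{for all }i.\tag{13}$$

*Proof.* In this proof $H=H^{W_z}$. We use the trace $\mathbb E\operatorname{Tr}$, its Schatten norms $\|\cdot\|_p$, and the state $\langle\cdot\rangle$ with density $\varrho=e^{-\beta H}/\mathbb E\operatorname{Tr}e^{-\beta H}$. Write $O(\tau)=e^{\tau H}Oe^{-\tau H}$, and let $\mathcal T$ be fermionic time ordering, extended antiperiodically. By Hölder's inequality, a time-ordered expectation is bounded by the product of the operator norms.

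Gaussian integration by parts gives
$$\partial_i\Phi_N=\frac{3\beta}{N^4}\sum_SW_i(S)\int_0^\beta\langle c_S(\tau)c_S^\dagger(0)\rangle\,d\tau,\tag{14}$$
which is bounded. Also, $\Phi_N$ is a convex function of the entries of $\sqrt{W_z}$, with locally bounded gradient, and these entries are smooth on $(0,\infty)^d$. So the $\Phi_N$ are locally semiconvex, uniformly in $N$.

*Auxiliary fermions.* Fix a point $z$ of differentiability, and let $L=\lfloor\log N\rfloor$. Following [3], add to $H$ the terms
$$\sum_{k=1}^n\sum_{j=1}^L\Big(j\,d_{kj}^\dagger d_{kj}+x_{\alpha j}\,c_k^\dagger d_{kj}+\bar x_{\alpha j}\,d_{kj}^\dagger c_k\Big).$$
Here the $d_{kj}$ are new fermions and $\alpha$ is the species of $k$. The real and imaginary parts of each $x_{\alpha j}$ lie in $[L^{-2},2L^{-2}]$.

After division by the partition function of the free $d$'s, this changes $\Phi_N$ by $O(1/L)$. Formula (14) and uniform semiconvexity persist. Hence the perturbed gradients at $z$ converge to $\nabla\Phi(z)$, whatever $x$ we choose. From now on expectations refer to the perturbed model.

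Let $B$ be the average of $c_k^\dagger d_{kj}-\langle c_k^\dagger d_{kj}\rangle$ over the $n_\alpha$ modes of species $\alpha$. With $x=x_{\alpha j}$,
$$\partial_x\partial_{\bar x}(N\Phi_N)=\beta n_\alpha^2\int_0^\beta\langle B^\dagger(\tau)B(0)\rangle\,d\tau\ge\beta^2n_\alpha^2\|\varrho^{1/4}B\varrho^{1/4}\|_2^2,$$
because the integrand is convex in $\tau$. The first derivatives of $N\Phi_N$ in $x$ are $O(N)$. Average over all $x_{\alpha j}$ and use the divergence theorem. This yields a choice for which $\|\varrho^{1/4}B\varrho^{1/4}\|_2^2\le CL^3/N$ for all $\alpha,j$. The three-lines theorem then gives, for fixed $\theta\in(0,1)$ and large $N$,
$$\|\varrho^{\theta/4}B\varrho^{\theta/4}\|_{2/\theta}\le\|B\|^{1-\theta}\|\varrho^{1/4}B\varrho^{1/4}\|_2^\theta\le N^{-\theta/3}.\tag{15}$$

*Equation of motion.* The random terms involving the mode of $a$ have the form $c_a^\dagger O+O^\dagger c_a$, with $O$ cubic in the other modes. Thus $[H,c_a]=-O$ up to an operator of norm $O(1/L)$. Let $Y$ be a product of a bounded number of fermion operators at given times. Away from those times, integration by parts gives
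$$\partial_\tau\langle\mathcal Tc_a(\tau)Y\rangle=\frac6{N^3}\sum_{|U|=3}W_z(-a,U)\int_0^\beta\langle\mathcal T\,c_U(\tau)c_U^\dagger(\tau')c_a(\tau')Y\rangle\,d\tau'+O(1/L).\tag{16}$$
The right side is bounded. So such correlations are uniformly Lipschitz in $\tau$, apart from the jump where $c_a$ meets $c_a^\dagger$.

*Factorization.* Now let $Y$ be a product of at most three pairs $c_a(\tau_a)c_a^\dagger(\tau_a')$ on distinct modes other than $k$. Put
$$F(\tau,s)=\langle\mathcal Tc_k^\dagger(\tau)c_k(\tau-s)Y\rangle-\langle\mathcal Tc_k^\dagger(\tau)c_k(\tau-s)\rangle\langle\mathcal TY\rangle,\qquad0<s<\beta.$$
Solve the equation $(\partial_\tau+j)d_{kj}=-\bar x_{\alpha j}c_k$ inside the correlation, with antiperiodic boundary conditions. Since modes of one species are exchangeable, this gives
$$\langle\mathcal TB(\tau)Y\rangle=-\frac{\bar x_{\alpha j}}{1+e^{-\beta j}}\int_0^\beta e^{-js}F(\tau,s)\,ds+O(1/N).$$

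Take any subsequence along which the times in $Y$ converge and $F$ converges uniformly to $F_\infty$. If $\tau$ is not one of the limiting times modulo $\beta$, then (15) and Hölder's inequality bound the left side by a negative power of $N$. Since $|x_{\alpha j}|\ge L^{-2}$, we get $\int_0^\beta e^{-js}F_\infty(\tau,s)\,ds=0$ for every $j\ge1$. By the Weierstrass theorem and continuity, $F_\infty=0$.

Hence correlations of up to four pairs on distinct modes factorize, uniformly in the times.

*The limit.* The function $\langle c_a(\tau)c_a^\dagger(0)\rangle$ has the spectral representation (11). The measures are tight, with bounded first moments, because
$$\int E\tanh(\beta E/2)\,\rho_\alpha(dE)=G_\alpha'(\beta)-G_\alpha'(0)\le C.$$
Pass to a convergent subsequence. Then (14) becomes (13), and (16) with $Y=c_a^\dagger(0)$ becomes
$$G_\alpha'(\tau)=\int_0^\beta\Sigma_\alpha(\tau-\tau')G_\alpha(\tau')\,d\tau'.$$
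Since $G_\alpha(0)+G_\alpha(\beta)=1$, the Fourier transform of this equation is (12). ∎

### Selection of the symmetric solution

We compare three profiles:

- $W_1=w(\ell_{\alpha_1}+\dots+\ell_{\alpha_4})$, for which $H^{W_1}$ has the law of our model;
- $W_2$, the average of $w(\pm\ell_{\alpha_1}\pm\dots\pm\ell_{\alpha_4})$ over the 8 sign patterns with an even number of minus signs;
- $W_3$, the same average over all 16 patterns.

Let $G^\pm_\alpha=\frac12(G_\alpha\pm G_{-\alpha})$, and call $G$ *symmetric* if $G^-=0$. Let $\mu_2$ be the law of $x-y$ under $\mu\otimes\mu$, and put
$$u(x)=\sum_\alpha\nu_\alpha G^+_\alpha\cos\ell_\alpha x,\qquad v(x)=\sum_\alpha\nu_\alpha G^-_\alpha\sin\ell_\alpha x.$$
Since $w(\lambda)=\int e^{i\lambda x}\mu_2(dx)$, the forms $\xi_i=\xi_{W_i}$ are
$$\xi_1=\int(u^4-6u^2v^2+v^4)\,d\mu_2,\qquad\xi_2=\int(u^4+v^4)\,d\mu_2,\qquad\xi_3=\int u^4\,d\mu_2.\tag{17}$$

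Write $|z|=z_1+z_2+z_3$. Let $q(s)$ be the infimum (3) for the present model, with the interaction multiplied by $s$. It is concave and Lipschitz, and $q(0)=0$. We need three facts about a solution $G$ for $W_z$.

**(i) If $G$ is symmetric, then $\frac\beta8\int_0^\beta\xi_3(G)\,d\tau$ is a supergradient of $q$ at $|z|$.**

In this case $0\le G\le\frac12$. Also $\widetilde G_\alpha=ig_\alpha$ and $\widetilde\Sigma_\alpha=is_\alpha$ with $g_\alpha,s_\alpha$ real, and $1/g_\alpha=\omega+s_\alpha$. Let $G^*$ be a competitor with sine coefficients $g^*_\alpha$. Convexity of $\varphi$ gives
$$\varphi(\omega g_\alpha^*)-\varphi(\omega g_\alpha)\ge-s_\alpha(g_\alpha^*-g_\alpha).$$
Convexity of $\xi_3$ and Parseval's identity give
$$\frac{\beta|z|}8\int_0^\beta\big(\xi_3(G^*)-\xi_3(G)\big)\,d\tau\ge\sum_{\alpha,\omega}\nu_\alpha s_\alpha(g_\alpha^*-g_\alpha).$$
Summing shows that $G$ attains $q(|z|)$, and the claim follows.

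**(ii) Either $G$ is symmetric, or $Q:=\int_0^\beta\!\int v^4\,d\mu_2\,d\tau\ge\beta^{-3}|z|^{-2}$.**

By (12) and (17),
$$\sum_\alpha\nu_\alpha G_\alpha^-\Sigma_\alpha=\int\big(3z_1u^2v^2-(z_1+z_2)v^4\big)\,d\mu_2\ge-|z|\int v^4\,d\mu_2.$$
The function $G^-_\alpha$ is odd about $\beta/2$, and its cosine coefficients are $\operatorname{Re}\widetilde G_\alpha$. By (12), $\operatorname{Re}\widetilde\Sigma_\alpha=-\operatorname{Re}\widetilde G_\alpha/|\widetilde G_\alpha|^2$. Since $|\widetilde G_\alpha|\le1/\omega$,
$$\int_0^\beta G^-_\alpha\Sigma_\alpha\,d\tau\le-\frac2\beta\sum_\omega\omega^2(\operatorname{Re}\widetilde G_\alpha)^2=-\int_0^\beta(\partial_\tau G^-_\alpha)^2\,d\tau.$$
Hence $y:=\sum\nu_\alpha\int_0^\beta(\partial_\tau G^-_\alpha)^2d\tau\le|z|Q$. As $G^-_\alpha(\beta/2)=0$, we have $v^2\le\sum\nu_\alpha(G_\alpha^-)^2\le\beta y$. Therefore $Q\le\beta^3|z|^2Q^2$. If $Q=0$, then $y=0$ and $G^-=0$. This proves (ii).

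Since $Q\le\beta$, every solution is symmetric when $|z|$ is small.

**(iii) If $z_1=z_3=0$, then $G$ is symmetric.**

We pass to real time. The function $\Sigma_\alpha$ is a positive combination of products of the $G$'s, so it has the form (11) with a finite positive measure. Both $G_\alpha$ and $\Sigma_\alpha$ extend boundedly to the strip $0\le\operatorname{Re}\tau\le\beta$. The Fourier transforms of their measures are
$$r_\alpha(t)=G_\alpha(it)+G_\alpha(\beta+it),\qquad k_\alpha(t)=\Sigma_\alpha(it)+\Sigma_\alpha(\beta+it).$$

Let $R_\alpha(\zeta)=\int\rho_\alpha(dE)/(E-\zeta)$, and let $K_\alpha$ be the corresponding transform for $\Sigma_\alpha$. The function $1+R_\alpha(\zeta)(\zeta+K_\alpha(\zeta))$ is bounded and analytic for $\operatorname{Im}\zeta>1$. By (12) it vanishes at the points $i\omega$. These violate the Blaschke condition, so the function vanishes identically. Inverting the Laplace transform gives
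$$r_\alpha'(t)=-\int_0^tk_\alpha(t-s)\,r_\alpha(s)\,ds,\qquad r_\alpha(0)=1.\tag{18}$$

Now $G_\alpha(\beta+it)=\overline{G_{-\alpha}(it)}$, so $\operatorname{Im}r_\alpha(t)=2\operatorname{Im}G^-_\alpha(it)$. In the same way, $\operatorname{Im}k_\alpha(t)=2\operatorname{Im}\Sigma_\alpha^-(it)$. For our profile,
$$\Sigma^-_\alpha=-z_2\int v^3\sin(\ell_\alpha x)\,d\mu_2$$
is a real cubic form in $G^-$ alone. Thus $|\operatorname{Im}k_\alpha(t)|\le Ch(t)$, where $h(t)=\max_\alpha|\operatorname{Im}r_\alpha(t)|$.

The imaginary part of (18) now gives $h(t)\le Ct\int_0^th(s)\,ds$. By Gronwall's inequality $h=0$. So every $\rho_\alpha$ is even, which proves (iii).

**Comparison.** Let $\Phi$ be a subsequential limit on $[0,\infty)^3$. Apply Lemma 4 to the single profile $W_2$. By (iii) and (i), $\Phi(0,s,0)=q(s)$.

By (17), $\xi_1\le\xi_2$ and $\xi_3\le\xi_2$. So $\partial_1\Phi\le\partial_2\Phi$ and $\partial_3\Phi\le\partial_2\Phi$ almost everywhere. Since $\Phi$ is Lipschitz,
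$$D(z):=q(|z|)-\Phi(z)\ge0.$$
The function $D$ is locally semiconcave in the open octant. By (i), (ii) and (13), at almost every $z$,
$$\text{either}\quad\nabla D=0\qquad\text{or}\qquad\partial_3D-\partial_2D=\frac{\beta Q}8\ge\frac1{8\beta^2|z|^2}.\tag{19}$$
For small $|z|$ only the first alternative occurs, so $D=0$ there.

Suppose $D(z^0)=0$ at an interior point. For $z$ near $z^0$ and small $s>0$, semiconcavity and $D\ge0$ give
$$0\le D(z)-s|\nabla D(z)|+Cs^2 .$$
So $\nabla D(z)\to0$ as $z\to z^0$. By (19), $D$ vanishes near $z^0$.

The zero set of $D$ is therefore non-empty, open and closed in the open octant. Hence $D\equiv0$, and by continuity $\Phi(1,0,0)=q(1)$. Together with concentration and the reduction to finitely many species, this proves the following.

**Proposition 5.** *For every $\beta>0$ and every probability measure $\mu$ on $\mathbb R$, $P_N(H_\mu)\to p(\mu)$ in probability.*

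## 4. Free energy of the model with non-zero mean

First let $m\ge0$ and $\kappa_N=m/2N\to\kappa$, so that $H=H_0+\kappa_NNX^2$. By (10), $p(\mu)\le p(\delta_0)$, and $p(f^2dx)\to p(\delta_0)$ as $f^2dx\to\delta_0$. Thus $P(\beta,0)=P_0(\beta)$.

### Upper bound

If $\kappa=0$, use $H\ge H_0$. Otherwise fix $\kappa'\in(0,\kappa)$ and $\varepsilon>0$. Choose $R$ and a real $\chi\in C_c^\infty(-R,R)$ with $\int\chi^2=1$ and $\int\chi'^2\le\varepsilon$.

Let $\mathcal H$ be the fermion space. Define an isometry $V:\mathcal H\to L^2(-R,R)\otimes\mathcal H$ by
$$(Vv)(x)=\chi(x)e^{ixX}v.$$
Let $K=-d^2/dx^2$ with Dirichlet conditions, and let $H(\cdot)$ act as $H(x)$ at the point $x$. Then
$$V^\dagger KV=X^2+\int\chi'^2,\qquad V^\dagger H(\cdot)V=H_0 .$$

Divide $(-R,R)$ into intervals $I_1,\dots,I_d$ of length at most $\delta$, and pick $x_j\in I_j$. Put
$$Y_j=H(x_j)/N,\qquad U=\sum_j1_{I_j}\otimes Y_j.$$
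For small $\delta$, (6)–(8) show that w.h.p. $\|Y_j\|\le C$, $\|[Y_i,Y_j]\|\le N^{-1/4}$ and $\|H(\cdot)/N-U\|\le\varepsilon$. We work on this event. If $\varrho$ is the Gibbs state of $H$ and $\Omega=V\varrho V^\dagger$, then
$$\log\operatorname{Tr}e^{-\beta H}\le\mathcal S(\Omega)-\beta N\operatorname{Tr}\Omega(\kappa_NK+U)+C\varepsilon N.\tag{20}$$

We decouple the particle from the fermions by measuring the $Y_j$ approximately. Let $\eta=\varepsilon/d$. Choose finitely many smooth real functions $\phi_l$, with $\sum\phi_l^2=1$ on $[-C,C]$ and $\phi_l$ supported within $\eta$ of a point $y_l$. For $\mathbf l=(l_1,\dots,l_d)$ put
$$M_{\mathbf l}=\phi_{l_d}(Y_d)\cdots\phi_{l_1}(Y_1).$$
Then $\sum M_{\mathbf l}^\dagger M_{\mathbf l}=1$, and the number of outcomes does not depend on $N$. By polynomial approximation, all the $Y_j$ and $\phi_l(Y_i)$ commute up to $o(1)$. Therefore
$$\sum_{\mathbf l}M_{\mathbf l}^\dagger UM_{\mathbf l}=U+o(1),\qquad\|(Y_j-y_{l_j})M_{\mathbf l}v\|\le\eta\|M_{\mathbf l}v\|+o(1)\|v\|.$$

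Measure $\Omega$ in this way. Let $t_{\mathbf l}$ be the probabilities of the outcomes and $\Omega_{\mathbf l}$ the resulting states. Let $\gamma_{\mathbf l}$ and $\varrho_{\mathbf l}$ be their marginals on the particle and on the fermions. The last estimate lets us replace $Y_j$ by the number $y_{l_j}$, both in $\Omega_{\mathbf l}$ and in $\gamma_{\mathbf l}\otimes\varrho_{\mathbf l}$. The average error is at most $\eta+o(1)$ for each $j$. Hence
$$\operatorname{Tr}\Omega U=\sum t_{\mathbf l}\operatorname{Tr}(\gamma_{\mathbf l}\otimes\varrho_{\mathbf l})U+O(\varepsilon),\qquad\operatorname{Tr}\Omega K=\sum t_{\mathbf l}\operatorname{Tr}\gamma_{\mathbf l}K.$$
By (9), subadditivity, and the bound $\mathcal S(\gamma)\le\operatorname{Tr}\gamma K+\log\operatorname{Tr}e^{-K}$,
$$\mathcal S(\Omega)\le\sum t_{\mathbf l}\big(\mathcal S(\varrho_{\mathbf l})+\operatorname{Tr}\gamma_{\mathbf l}K\big)+O(1).$$

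For large $N$ we have $\beta N\kappa_N-1\ge\beta N\kappa'$. So, for some outcome, (20) is at most
$$\mathcal S(\varrho_{\mathbf l})-\beta N\operatorname{Tr}(\gamma_{\mathbf l}\otimes\varrho_{\mathbf l})(\kappa'K+U)+C\varepsilon N.$$
This is affine in $\gamma_{\mathbf l}$, so we may replace $\gamma_{\mathbf l}$ by the projection on a suitable eigenvector $f$. Passing from $f$ to $|f|$ does not increase the kinetic energy. The Gibbs principle now gives
$$P_N(H)\le P_N(H_\mu)-\beta\kappa'\int f'^2+C\varepsilon,\qquad\mu=\sum_j\Big(\int_{I_j}f^2\Big)\delta_{x_j}.$$

The measure $\mu$ is random, but it lies in a fixed simplex on which $P_N(H_\mu)$ is uniformly Lipschitz. So Proposition 5 holds uniformly in $\mu$. The Fourier transforms of $\mu$ and $f^2dx$ differ by at most $\min(2,\delta|\lambda|)$. By (10), $|p(\mu)-p(f^2dx)|\le\varepsilon$ for small $\delta$, uniformly in $f$.

Thus $P_N(H)\le P(\beta,\kappa')+C\varepsilon$ w.h.p. The function $P(\beta,\cdot)$ is finite and convex, hence continuous on $(0,\infty)$. We let $\varepsilon\to0$ and $\kappa'\to\kappa$.

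### Lower bound

Fix $\kappa''>\kappa$ and a real $f\in C_c^\infty(\mathbb R)$ with $\int f^2=1$. Such functions suffice in (4), by density and (10).

Reserve the set $\mathcal R$ of $o(N)$ modes constructed in Appendix A, with $C_1=1$. Let $H_0'$, $H_\mu'$ and $X'$ be obtained by deleting all terms that involve $\mathcal R$. We regard them as operators on the remaining modes.

Let $\hat f(s)=(2\pi)^{-1/2}\int f(x)e^{-isx}dx$. Choose $h$ so that $f$ is supported in an interval shorter than $2\pi/h$, and put
$$M_y=\sqrt h\,\hat f(X'-y),\qquad y\in h\mathbb Z.$$
Parseval's identity for Fourier series gives $h\sum_y\overline{\hat f(s-y)}\hat f(s'-y)=\int f^2e^{i(s-s')x}dx$, and likewise for $f'$. With $\mu=f^2dx$, it follows that
$$\sum M_y^\dagger M_y=1,\qquad\sum M_y^\dagger H_0'M_y=H_\mu',\qquad\sum M_y^\dagger(X'-y)^2M_y=\int f'^2.$$

Apply this measurement to the Gibbs state of $H'_\mu$. The outcome has polynomially bounded second moment, so its entropy is $O(\log N)$. By (9) and the Gibbs principle, some $y$ satisfies
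$$\log\operatorname{Tr}e^{-\beta[H_0'+\kappa''N(X'-y)^2]}\ge\log\operatorname{Tr}e^{-\beta H'_\mu}-\beta\kappa''N\int f'^2-O(\log N).$$

Moving $y$ to the nearest point of $[-\|X'\|,\|X'\|]$ does not decrease the left side. By Appendix A, the occupations in $\mathcal R$ can then be chosen so that $X=X'-y+o(1)$. In that sector $\kappa_NX^2\le\kappa''(X'-y)^2+o(1)$. The deleted terms and modes cost $o(N)$, by (6). Proposition 5 gives
$$P_N(H)\ge p(f^2dx)-\beta\kappa''\int f'^2-o(1)\quad\text{w.h.p.}$$
Letting $\kappa''\to\kappa$ and optimizing over $f$ proves the first case of Theorem 1.

### Negative mean

Here $|m|\|X\|^2/2N\to a$, so $H\ge H_0-aN-o(N)$. This gives the upper bound.

For the lower bound, delete the terms of $H_0$ that involve a mode $k\le N/\log N$, and restrict the trace to states in which all these modes are occupied. The other $\lambda_k$ sum to $O(N\log\log N)$. So $X=(1-o(1))\|X\|$ on this sector, and $P_N(H)\ge P_N(H_0)+\beta a-o(1)$. This completes the proof of Theorem 1. ∎

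### The threshold and the ground state

For a trial function $f$ put $\theta_b=\iint f(x)^2f(y)^2e^{-b|x-y|}\,dx\,dy$. We claim that
$$\theta_1P_0\big(\beta\theta_1^{3/2}\big)\le p(f^2dx)\le P_0\big(\beta\theta_4^{1/2}\big).\tag{21}$$
Convexity of $I$ and a rescaling of $\tau$ give $P_0(\beta J)=\inf_G\{I(G)+\frac18\beta J^2\int_0^\beta G^4\}$, where $G$ does not depend on $\lambda$. For such $G$ we have $\widehat G=Ge^{-|x|}$, which proves the upper bound.

For the lower bound, note that $0\le w\le1$ and $\int w\,d\nu=\theta_1$. Put $\bar G=\theta_1^{-1}\int wG_\lambda\,d\nu$. Jensen's inequality gives
$$\int I(G_\lambda)\,d\nu\ge\theta_1I(\bar G),\qquad\int\widehat G^4\,d\mu_2\ge\theta_1^4\bar G^4,$$
and (21) follows.

Let $k=\|f'\|_2$. Since $\|f\|_\infty^2\le k$,
$$\theta_4\le\frac k2,\qquad1-\theta_4\ge\frac1{2(1+k)}.\tag{22}$$
For the second bound, note that $|x-y|\ge1/4k$ with probability at least $\frac12$.

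The function $P_0$ is convex and vanishes at $0$. It is positive for $\beta>0$, because $I(G)$ and $\int G^4$ cannot both be small. So it is strictly increasing. Then (21) and (22) give $P(\beta,\kappa)<P_0(\beta)$ for $\kappa>0$. Since $P_N(H)$ decreases in $m$, Theorem 1 applied along subsequences proves Corollary 2(a).

Next,
$$P_N(H)\le-\beta E_{\min}/N\le P_N(H)+\tfrac12\log2.$$
So $e(\kappa)$ exists and is the limit of $-E_{\min}/N$. Also $e(0)>0$ and $P_0(\beta)\le\beta e(0)$. From (21),
$$\sup_f\big\{e(0)\theta_1^{5/2}-\kappa k^2\big\}\le e(\kappa)\le\sup_f\big\{e(0)\theta_4^{1/2}-\kappa k^2\big\}.$$
There are two cases.

- $\kappa\le1$. By (22), $e(0)-e(\kappa)\ge\inf_k\{c/(1+k)+\kappa k^2\}\ge c'\kappa^{1/3}$. Conversely, let $f^2$ be the Gaussian density of variance $L^2$. Then $k^2=1/4L^2$ and $1-\theta_1\le CL$. The choice $L=\kappa^{1/3}$ gives the matching bound.

- $\kappa\ge1$. By (22), $e(\kappa)\le\sup_k\{C\sqrt k-\kappa k^2\}\le C'\kappa^{-1/3}$. Conversely, take the same Gaussian with $L\ge1$. Its measure $\mu_2$ is at least $L^{-1}$ times the one for $L=1$. The proof of (21) then gives $e(\kappa)\ge cL^{-1/2}-\kappa/4L^2$. Take $L$ to be a large multiple of $\kappa^{2/3}$.

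This proves Corollary 2(b). ∎

## 5. Free energy at very large mean

Put $\sigma_k=2c_k^\dagger c_k-1$. The terms of $H_0$ with $S=-S$ are diagonal in the occupation basis, with $c_S=\pm\sigma_k\sigma_l/4$. Their sum is
$$H_d=\frac{\sqrt3}{4N}H_{SK}(\sigma).$$

Let $C_2$ be the constant of Appendix B. Split the other terms as $H_r+H_{nr}$, according to whether $|\lambda_S|\le N^{-C_2}$ or not. The sum $H_r$ has $O(N)$ terms, so $\|H_r\|=O(N^{-1/2})$ w.h.p., by (6). Summing over the terms of $H_{nr}$, define the Hermitian operator
$$Y=\sum\frac i{\lambda_S}\,g_Sc_S .$$
By (6), $\|Y\|\le CN^{1+C_2}$ w.h.p. Moreover,
$$H_{nr}=i[X,Y]\ge-\frac m2X^2-\frac2mY^2.$$
With $C_0=2C_2+3$ we obtain $H\ge H_d-o(1)$. This bounds the partition function from above and $E_{\min}$ from below.

For the opposite bounds, use Appendix A. Every $\sigma$ can be changed on $\mathcal R$ to a configuration $\sigma'$ with $|X(\sigma')|\le N^{-C_1}$. The $o(N^2)$ terms of $H_d$ that involve $\mathcal R$ have total norm $o(1)$ w.h.p., by (6). The terms with $S\ne-S$ have no diagonal entries. Hence, uniformly in $\sigma$,
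$$\langle\sigma'|H|\sigma'\rangle=H_d(\sigma)+o(1).$$
This bounds $E_{\min}$ from above. The map $\sigma\mapsto\sigma'$ is at most $2^{o(N)}$-to-one. So Peierls' inequality $\operatorname{Tr}e^{-\beta H}\ge\sum_{\sigma'}e^{-\beta\langle\sigma'|H|\sigma'\rangle}$, with $\beta=4bN/\sqrt3$, gives the matching bound on the partition function. Theorem 3 follows. ∎

## Appendix A. Signed sums of the eigenvalues of the constant matrix

**Lemma A.** *For every $C_1>0$ and large $N$, there is a set $\mathcal R$ of $o(N)$ modes with the following property. Every real $y$ with $|y|\le\sum_{k\notin\mathcal R}\lambda_k$ is within $N^{-C_1}$ of some signed sum $\sum_{k\in\mathcal R}\pm\lambda_k$.*

*Proof.* Suppose positive numbers satisfy $v_j\le\varepsilon+\sum_{i<j}v_i$ for every $j$. Then each $y$ with $|y|\le\varepsilon+\sum v_j$ is within $\varepsilon$ of some $\sum\pm v_j$. To see this, give the last number the sign of $y$ and use induction. We apply this fact in stages, each time to the remaining error.

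1. Use the modes $k\le N^{2/3}$, in order of increasing $\lambda_k$. Their sum is asymptotically two thirds of $\sum_k\lambda_k$, so it exceeds $|y|$. The condition holds with $\varepsilon=N^{1/2}$. Indeed, $\lambda_k\le N/k$, and for $k<N^{1/2}$ the preceding numbers sum to at least $cN\log N$.

2. Use the $\lceil N^{4/5}\rceil$ smallest $\lambda_k$. Each is $O(N^{-1/5})$, and their sum is at least $cN^{3/5}$. The error becomes $O(N^{-1/5})$.

3. Let $h=\lceil N^{9/10}\rceil$. For $r=3,\dots,\lceil10C_1\rceil+1$, consider the iterated differences, as in Prouhet's construction,
$$\sum_{e\in\{0,1\}^r}(-1)^{e_0+\dots+e_{r-1}}\,\lambda_{k+h(e_0+2e_1+\dots+2^{r-1}e_{r-1})},$$
with all indices in $[N/8,N/4]$. No derivative of $\cot$ vanishes on $(0,\pi/2)$. By the mean value theorem, each of these signed sums has modulus of order $N^{-r/10}$. For each $r$ use $\lceil N^{1/5}\rceil$ of them. Choose all base points $k$ distinct modulo $h$, so that the sums involve disjoint modes. Stage $r$ reduces the error from $O(N^{-(r-1)/10})$ to $O(N^{-r/10})$.

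In total $O(N^{4/5})$ modes are used. ∎

## Appendix B. Resonances among the eigenvalues of the constant matrix

**Lemma B.** *There is $C_2$ such that only $O(N)$ four-element sets $S\ne-S$ satisfy $|\lambda_S|\le N^{-C_2}$.*

*Proof.* The numbers $\pm\lambda_k$ are the values of $\cot\pi\theta$ on the grid $\theta=(2a-1)/2N$, $1\le a\le N$. Let $Z\subset[0,1]^4$ be the zero set of the entire function
$$F(\theta)=\Big(\sum_{i=1}^4\cot\pi\theta_i\Big)\prod_{j=1}^4\sin\pi\theta_j.$$
Let $Z^{\rm alg}$ be the union of the connected semialgebraic subsets of $Z$ of positive dimension.

We use Habegger's theorem [16, Theorem 2], which applies because $Z$ is closed and definable in $\mathbb R_{\rm an}$. It provides $C,\vartheta>0$ with the following property. For $s\ge1/\vartheta$ and $T\ge1$, at most $CT$ rational points of height at most $T$ are within $T^{-s}$ of $Z$ without being within $T^{-\vartheta s}$ of $Z^{\rm alg}$.

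The Łojasiewicz inequality gives $\operatorname{dist}(\theta,Z)\le C|F(\theta)|^c$. Take $T=2N$, $s=2/\vartheta$ and $C_2$ large. Then all but $O(N)$ grid points with $|F|\le N^{-C_2}$ lie within $N^{-2}$ of $Z^{\rm alg}$.

We claim that $Z^{\rm alg}$ is contained in the union of:

- the boundary of the cube;
- the three planes $\theta_i+\theta_j=\theta_k+\theta_l=1$, where $\{i,j,k,l\}=\{1,2,3,4\}$;
- finitely many lines.

The claim implies the lemma. For large $N$, no grid point is within $N^{-2}$ of the boundary. A grid point that close to one of the planes lies on it, which means $S=-S$. Only $O(N)$ grid points are that close to the lines.

The union is closed, so it suffices to consider a point $\theta$ of the open cube that lies on a non-constant analytic semialgebraic arc in $Z$. By Ax's theorem [17], algebraic functions that are linearly independent over $\mathbb Q$ modulo constants have algebraically independent exponentials. So $F$ vanishes on the smallest translate of a rational subspace containing the arc. In particular, for some non-zero $v\in\mathbb Z^4$,
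$$\sum_i\cot\pi(\theta_i+v_it)\equiv0.$$

Let $\operatorname{Im}t\to\infty$. The imaginary part of the limit shows that equally many $v_i$ are positive and negative. If two of the $v_i$ vanish, the real part shows that their cotangents cancel. The other two then cancel as well, and $\theta$ lies on one of the planes.

Otherwise assume $v_1,v_2>0>v_3,v_4$. Put $\zeta=e^{2\pi it}$ and $a_j=e^{2\pi i\theta_j\operatorname{sgn}v_j}\zeta^{|v_j|}$. The identity becomes
$$\frac{a_1}{1-a_1}+\frac{a_2}{1-a_2}=\frac{a_3}{1-a_3}+\frac{a_4}{1-a_4}.$$
If a monomial $a_j$ on the left equals one on the right, then $\theta$ lies on one of the planes. Assume this does not happen, and compare coefficients of powers of $\zeta$. The least exponent $|v_j|$ must then occur twice on one side, say the left. There are three cases.

- It occurs four times. Then $a_1+a_2=a_3+a_4$ and $a_1^2+a_2^2=a_3^2+a_4^2$. So $\{a_1,a_2\}=\{a_3,a_4\}$, which we excluded.

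- It occurs three times, say for $a_1,a_2,a_3$. Then $a_1+a_2=a_3$. The coefficients have modulus one, so $a_1^2+a_2^2=-a_3^2$. The series $a_4/(1-a_4)$ would start with $-2a_3^2$, which is impossible.

- It occurs exactly twice. Then $a_2=-a_1$, and the left side starts with $2a_1^2$. So $a_3$ and $a_4$ have the same exponent. They cannot be opposite, since that exponent exceeds $v_1$. Hence $a_3+a_4=2a_1^2$, which forces $a_3=a_4=a_1^2$. This means $\theta_2\equiv\theta_1+\frac12$ and $\theta_3\equiv\theta_4\equiv-2\theta_1$ modulo 1. These conditions define finitely many line segments in the cube.

This proves the claim and the lemma. ∎
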